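# A SHORT PROOF OF COMPLEXITY GUARANTEES FOR FEDERATED BILEVEL OPTIMIZATION WITH LOWER-LEVEL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower-level constraints can make the implicit objective of a federated bilevel problem nonsmooth. Anonymous (2026) treats such problems with a zeroth-order SCAFFOLD method that calls a penalized SCAFFOLD solver, and analyzes each level with its own Lyapunov function. We give a short proof of the main theorem of that paper, for the same algorithms. (i) One elementary inequality, which assumes nothing about the objectives or stepsizes, bounds client drift and server movement together and eliminates the control variates. (ii) With this inequality, each level reduces to a standard stochastic gradient argument. (iii) The bounds also improve. The upper level needs no stepsize restriction and has no participation term, the cost of inexactness is linear rather than quadratic in the dimension, and the exponential factor disappears for a suitable lower-level stepsize.

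## 1 INTRODUCTION

In global federated bilevel optimization, $m$ clients with different data distributions solve

$$\min_{x\in\mathbb R^n} f(x):=\frac1m\sum_{i=1}^m\mathbb E[\tilde f_i(x,y(x),\xi_i)],\qquad y(x):=\operatorname*{argmin}_{y\in Y(x)}h(x,y),\tag{GFBO}$$

where $h:=\frac1m\sum_i h_i$ and $h_i(x,y):=\mathbb E[\tilde h_i(x,y,\zeta_i)]$. Since $f$ may be nonsmooth and nonconvex, stationarity is measured by $\operatorname{dist}(0,\partial_\eta f(x))$. Here $\partial_\eta f(x)$ is the convex hull of the Clarke subdifferentials at points within distance $\eta$ of $x$.

Theorem 3.3 of Anonymous (2026), which we call *the source paper*, bounds the mean square of this distance for the method SCAFFOLD-RZO$_{\rm bl}$. It shows that accuracy $\varepsilon$ requires $\tilde{\mathcal O}(\varepsilon^{-2})$ outer rounds and $\tilde{\mathcal O}(\varepsilon^{-4})$ rounds in total, with explicit dependence on the problem parameters. We reprove that theorem, including the lower-level estimate on which it rests.

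**Key challenges.** *(i)* Client drift depends on stale control variates, which depend on earlier drift. *(ii)* The local upper-level steps reuse one random direction and two inexact lower-level solutions, so their gradient estimates are biased. *(iii)* The lower-level penalty grows without bound, so results for a fixed smooth objective do not apply.

**Our approach and contributions.**

*(i) One inequality for both levels.* We sum over the rounds before using any property of the objectives. A stored control variate survives for $m/s$ rounds on average, where $s$ is the number of sampled clients, but a new estimate is stored only with probability $s/m$. These factors cancel in the sum, which gives Lemma A.1.

*(ii) One error term at the upper level.* We compare each local estimate directly with the exact estimate at the server point. The reused lower-level solutions were computed for that point, so delay and reuse bias need no separate treatment.

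*(iii) An unweighted sum at the lower level.* After division by the squared stepsize, the usual distance recursion telescopes. What remains is the sum that Lemma A.1 controls.

Table 1: Comparison of the two proofs.

| | Source paper | This paper |
|---|---|---|
| Drift and control variates | Two coupled estimates per level | Lemma A.1, used twice |
| Upper level | Three-term Lyapunov function with tuned coefficients (its Lemmas A.18–A.24) | Descent of the smoothed objective |
| Errors in the estimate | Reuse bias, delay, inexactness | One difference |
| Lower level | Lyapunov function and recursive weights | Unweighted telescoping |
| Lower-level point analyzed | Weighted average | Last iterate, which the algorithm returns |

**Related work and gaps in the literature.** The algorithms and schedules are those of the source paper, which contains the only earlier proof we know. The reference estimate at the server point and the penalty inequality (9) also occur there. We rederive what we need and invoke none of its lemmas. The reuse of lower-level solutions is due to Qiu et al. (2023).

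From the analysis of SCAFFOLD (Karimireddy et al., 2020) we borrow virtual updates for unsampled clients, the three-point inequality (8), and the one-step recursion for stored gradients. That recursion goes back to SAGA (Defazio et al., 2014). Recent work gives last-iterate bounds for SCAFFOLD (Dai and Yan, 2026), sharp rates under Hessian similarity (Tovmasyan et al., 2026), and a short analysis of SAGA (Zhu et al., 2026). These results concern a fixed smooth objective and cover neither of our two levels. Bounding whole sequences and absorbing the feedback is in the spirit of small-gain arguments (Nedić et al., 2017). Our telescoping is a variant of the one in Lacoste-Julien et al. (2012).

The upper-level descent argument follows Ghadimi and Lan (2013) and Lin et al. (2022). The $\mathcal O(n)$ second moment of the two-point estimate is due to Shamir (2017), and Akhavan et al. (2022) use Poincaré inequalities for bounds of this kind. Saving a factor $\sqrt n$ by testing the bias against a fixed direction is known from work on noisy function values (Dvinskikh et al., 2022).

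## 2 ALGORITHM OUTLINE

Both algorithms of the source paper are instances of one recursion. Round $t\ge1$ starts from a server point $w^t$ and control variates $c_i^t$ with mean $\bar c^t$, where $c_i^1=0$. The server samples a uniform $s$-element subset $S^t$ of $[m]$. Each $i\in S^t$ sets $z_{i,0}=w^t$ and takes $K$ steps with gradient estimates $g_{i,k}$:

$$\begin{aligned}
z_{i,k+1}&=z_{i,k}-\frac{\gamma_t}{K\gamma_g}\big(g_{i,k}-c_i^t+\bar c^t\big),\qquad 0\le k<K,\\
c_i^{t+1}&=\frac1K\sum_{k<K}g_{i,k},\qquad\quad w^{t+1}=w^t+\frac{\gamma_g}{s}\sum_{i\in S^t}(z_{i,K}-w^t).
\end{aligned}\tag{1}$$

The other clients keep their control variates. Here $\gamma_g\ge1$ is the global stepsize and $\gamma_t>0$ is the effective stepsize. The source paper writes the control update as $c_i^t-\bar c^t+\frac{\gamma_g}{\gamma_t}(w^t-z_{i,K})$. Summing the local steps shows that this is the same vector.

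**Algorithm 1 (SCAFFOLD-RZO$_{\rm bl}$).** Given $\hat x^0$, run (1) for $r=1,\dots,T:=R+1$, with $w^r=\hat x^{r-1}$ and constant effective stepsize $\gamma$. In round $r$, draw $v$ uniformly from the sphere of radius $\eta$, compute approximations $y^\pm$ of $y(\hat x^{r-1}\pm v)$, and use

$$g_{i,k}=\frac{n}{2\eta^2}\Big(\tilde f_i(z_{i,k}+v,y^+,\xi_{i,k})-\tilde f_i(z_{i,k}-v,y^-,\xi_{i,k})\Big)v.$$

Return $\bar x^R$, drawn uniformly from $\hat x^0,\dots,\hat x^R$.

**Algorithm 2 (Adaptive Penalty SCAFFOLD).** Given $x$ and $w^1=\hat y^1$, run (1) for $R^l$ rounds with $K^l$ local steps, $s^l$ sampled clients, $\gamma_g=\sqrt{s^l}$, and

$$g_{i,k}=\nabla_y\tilde h_i(x,z_{i,k},\zeta_{i,k})+\rho_t\big(z_{i,k}-\Pi_{Y(x)}z_{i,k}\big),\qquad \frac1{\gamma_t}=\frac1{c_l}+\frac{\mu(t-1)}4,\qquad \rho_t=\frac\theta{\gamma_t}.$$

Return $w^{R^l+1}$. Here $\Pi$ is Euclidean projection, $\mu$ and $L_h$ are defined below, and

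$$0<c_l\le\min\Big\{\frac{\sqrt{s^l}}{32L_h},\frac1{2\mu}\Big\},\qquad 0<\theta\le\frac1{64}.\tag{2}$$

This range contains every choice allowed in the source paper, where $\theta=c_lc_\rho\le1/448$ and also $c_l\le s^l/(2\mu m)$.

**Assumption 2.1.** For every client $i$:

(i) $\tilde f_i(x,y,\xi_i)$ is $L_x(\xi_i)$-Lipschitz in $x$ and $L_y(\xi_i)$-Lipschitz in $y$, with $\mathbb E L_x(\xi_i)^2\le L_x^2$ and $\mathbb E L_y(\xi_i)^2\le L_y^2$.

(ii) $h_i(x,\cdot)$ is $L_h$-smooth and $\mu$-strongly convex, and $\nabla_yh_i(\cdot,y)$ is $L_{hx}$-Lipschitz.

(iii) The sets $Y(x)$ are nonempty, closed and convex, and $x\mapsto\Pi_{Y(x)}z$ is $L_\Pi$-Lipschitz for each $z$.

**Assumption 2.2.** The estimates $\nabla_y\tilde h_i$ are unbiased with variance at most $\sigma^2$, and $G(x):=\|\nabla_yh(x,y(x))\|$ is bounded.

Let $\ell$ be any Lipschitz constant of $y(\cdot)$, which exists by Lemma A.3. Define

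$$L:=L_x+\ell L_y,\qquad H(x)^2:=\frac1m\sum_{i=1}^m\|\nabla_yh_i(x,y(x))-\nabla_yh(x,y(x))\|^2.$$

Thus $L$ is the constant $L_0^{\rm imp}$ of the source paper.

**Remark 2.3.** We keep two conventions of the source paper. First, all directions, client sets and data samples are drawn afresh, and the lower-level solver does not use the current upper-level client set or samples. Second, $f$ is bounded below; a linear $f$ shows that this is needed. We fix $\Delta>0$ with $\Delta\ge f^\eta(\hat x^0)-\inf f^\eta$, where $f^\eta(x)$ is the average of $f$ over the ball of radius $\eta$ about $x$.

## 3 CONVERGENCE ANALYSIS

We state the lower-level bound first and then the main theorem. Complete proofs are in the appendix.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 and condition (2) hold. Put $\Gamma=1$ if $c_l\le1/(32L_h)$, and $\Gamma=\exp(160c_lL_h^2/\mu)$ otherwise. For all $x$, $\hat y^1$ and $R^l\ge1$, Algorithm 2 satisfies

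$$\mathbb E\|w^{R^l+1}-y(x)\|^2\le\frac{16\Gamma}{\mu^2}\left(\frac{\|\hat y^1-y(x)\|^2/c_l^2+3mH(x)^2/s^l}{(R^l)^2}+\frac{3G(x)^2/\theta+32\sigma^2/K^l}{R^l}\right).$$

**Remark 3.2.** The source paper prints the factor $\exp(2L_h^2/\mu)$. Our $\Gamma$ is no larger whenever $c_l\le\max\{1/(32L_h),1/80\}$. For larger $c_l$, the printed exponent has to be read as $\mathcal O(L_h^2/\mu)$ with $c_l$ inside the constant, and we prove the bound in that sense only. This is also what the source paper derives between its equations 100 and 101, where the suppressed constant is at least $800c_l$.

The exponent in Theorem 3.1 must depend on $c_l$. Take $m=s^l=192^2$, $K^l=1$, $c_l=6/L_h$, and $h_i=\frac12(L_hy_1^2+\mu y_2^2)$, with no noise or constraint. Choose $\mu$ so that $R^l=4/(\mu c_l)$ is a large integer. Algorithm 2 is then gradient descent with $\gamma_tL_h\ge3$ throughout. From $\hat y^1=(1,0)$, its final squared error is at least $4^{R^l}\ge\exp(c_lL_h^2/(9\mu))$.

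**Theorem 3.3.** Let Assumption 2.1 hold, and run Algorithm 1 with $K,R\ge1$ and $\gamma_g\ge1$. Write $\mathcal E:=\mathbb E[\operatorname{dist}^2(0,\partial_\eta f(\bar x^R))]$ and $T=R+1$.

**(i) [Error bound]** Suppose $\mathbb E\|y^\pm-y(\hat x^{r-1}\pm v)\|^2\le\epsilon_r<\infty$ in round $r$. Then, for every $\gamma>0$,

$$\mathcal E\le\frac{2\Delta}{\gamma T}+\frac{20\gamma n^{3/2}L^3}{\eta}+3\nu,\qquad\text{where }\ \nu:=\frac{nL_y^2}{\eta^2}\cdot\frac1T\sum_{r=1}^T\epsilon_r.\tag{3}$$

For any cap $\gamma_{\max}\in(0,\infty]$, the choice $\gamma=\min\{\gamma_{\max},\sqrt{\Delta\eta/(10n^{3/2}L^3T)}\}$ therefore gives

$$\mathcal E\le\frac{2\Delta}{\gamma_{\max}T}+13\sqrt{\frac{\Delta n^{3/2}L^3}{\eta T}}+3\nu.\tag{4}$$

**(ii)** Let Assumption 2.2 hold as well, and use this $\gamma$. In round $r$, compute $y^\pm$ by Algorithm 2 with $R^l=r+1$, $K^l=\lceil\sqrt K\rceil$ and $s^l=\lceil\sqrt s\rceil$. Let $D$ bound $\sup_xH(x)$ and the root-mean-square initial error of every call. Put

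$$Q:=\frac{nL_y^2\,\Gamma}{\eta^2\mu^2}\Big(\frac m{\sqrt s}+\frac{\sigma^2}{\sqrt K}\Big).$$

The following hold up to logarithms and constants depending on $\Delta,D,\sup G,c_l,\theta$.

**(ii.a) [Error bound]**
$$\mathcal E=\tilde{\mathcal O}\Big(\frac1{\gamma_{\max}R}+\frac{L^{3/2}n^{3/4}}{\sqrt{\eta R}}+\frac QR\Big).$$

**(ii.b) [Upper-level communication complexity]** We have $\mathcal E\le\varepsilon$ for
$$R_\varepsilon=\tilde{\mathcal O}\Big(\max\Big\{\frac1{\gamma_{\max}\varepsilon},\frac{L^3n^{3/2}}{\eta\varepsilon^2},\frac Q\varepsilon\Big\}\Big).$$

**(ii.c) [Total communication complexity]** The number of rounds at the two levels together is
$$\bar R_\varepsilon=\tilde{\mathcal O}\Big(\max\Big\{\frac1{\gamma_{\max}^2\varepsilon^2},\frac{L^6n^3}{\eta^2\varepsilon^4},\frac{Q^2}{\varepsilon^2}\Big\}\Big).$$

**Proof sketch.** *Step 1: Eliminating the control variates.* Lemma A.1 bounds the total squared movement in (1) by the total squared size of the gradient estimates.

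*Step 2: Absorbing the drift.* At either level, an estimate differs from its counterpart at the server point by a small multiple of the movement, plus noise or inexactness. That multiple is absorbed on the left side of Lemma A.1.

*Step 3: Telescoping.* We insert the result into the distance recursion for the lower level and into the descent inequality for the upper level.

**Remark 3.4.** Theorem 3.3 contains the main theorem of the source paper, with the exponent read as in Remark 3.2.

*(i) Recovering its bounds.* That paper uses a cap with $1/\gamma_{\max}=\mathcal O\big(L(n^{3/2}+n\sqrt{m/s})/\eta\big)$; see its equation 111. Its errors are nonincreasing, so $\sum_r\epsilon_r\le\sum_r\epsilon_{r-1}$. Substitution gives its statements (i) and (ii.a)–(ii.c), with $nL_y^2$ in place of $n^2L_y^2$.

*(ii) Improvements.* Taking $\gamma_{\max}=\infty$ removes the first term of each bound. Taking $c_l\le1/(32L_h)$ removes the exponential.

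*(iii) The constant $D$.* The source proof also treats $D$ as a constant. Its Lemma A.32 assumes that $G^2+H^2$ is bounded, and its Theorem A.30 suppresses the initial error. Since the stated assumptions do not imply $D<\infty$, Remark A.4 additionally covers $D=\infty$.

## 4 CONCLUSION

Summed over the rounds, the control variates of SCAFFOLD enlarge the bound on squared movement by only a constant factor and an initial term. This fact replaces both Lyapunov analyses in the source paper and yields its guarantees over a wider range of stepsizes. Lemma A.1 does not depend on how the gradient estimates are formed, so it applies to any method of the form (1).

## A APPENDIX

### A.1 NOTATION

For a family $a=(a_i)_{i\in[m]}$ of random vectors, define the norm $\|a\|_\star:=(\frac1m\sum_i\mathbb E\|a_i\|^2)^{1/2}$. A single vector is treated as a constant family. We write $z_k=(z_{i,k})_i$ and $g_k=(g_{i,k})_i$. The symbol $\operatorname{avg}$ denotes the average over $i\in[m]$ and $0\le k<K$, and $\mathbb E_t$ is expectation given everything before round $t$.

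In the analysis, *every* client performs the local steps. The set $S^t$ is drawn afterwards, independently, and the work of the other clients is discarded. This does not change the law of the algorithm. In both applications, induction over the steps and the Lipschitz assumptions show that all iterates and estimates are square integrable.

### A.2 PRELIMINARIES

**Lemma A.1.** Consider (1) with square-integrable estimates. Let $b=(b_i)$ be deterministic with $\sum_ib_i=0$. In round $t$, put

$$U_t:=\frac{\gamma_g}{\gamma_t}\max_{0\le k\le K}\|z_k-w^t\|_\star,\qquad W_t:=\max_{0\le k\le K}\Big\|\frac1K\sum_{j<k}(g_j-b)\Big\|_\star.$$

(i) We have $\mathbb E_t[w^{t+1}-w^t]=-\gamma_t\mathbb E_t[\operatorname{avg}g_{i,k}]$ and $\|w^{t+1}-w^t\|_\star\le\gamma_tU_t$.

(ii) For every $\tau$,
$$\sum_{t\le\tau}U_t^2\le4\sum_{t\le\tau}W_t^2+\frac{2m}s\|b\|_\star^2.$$

*Proof.* (i) Taking expectation over $S^t$ turns an average over $S^t$ into an average over $[m]$, in which the terms $\bar c^t-c_i^t$ cancel. The second claim follows in the same way after Jensen's inequality.

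(ii) Let $C_t:=\|c^t-b\|_\star$. Summing the local steps gives

$$\frac{\gamma_g}{\gamma_t}(w^t-z_k)=\frac1K\sum_{j<k}(g_j-b)-\frac kK(c^t-b-\bar c^t).$$

The last bracket is $c^t-b$ minus its mean over the clients, so its norm is at most $C_t$. Hence $U_t^2\le2W_t^2+2C_t^2$. Each control variate is replaced with probability $s/m$, so

$$C_{t+1}^2\le\Big(1-\frac sm\Big)C_t^2+\frac smW_t^2.$$

Summing gives $\sum_{t\le\tau}C_t^2\le\frac msC_1^2+\sum_{t\le\tau}W_t^2$. Since $C_1=\|b\|_\star$, the claim follows. □

We use three published facts about an $M$-Lipschitz function $\phi:\mathbb R^n\to\mathbb R$, its ball average $\phi^\eta$, and $v$ uniform on the sphere of radius $\eta$.

- The function $\phi^\eta$ is differentiable, with $\nabla\phi^\eta(x)=\frac n{\eta^2}\mathbb E[\phi(x+v)v]$ (Flaxman et al., 2005).
- We have $\nabla\phi^\eta(x)\in\partial_\eta\phi(x)$, and in particular $\|\nabla\phi^\eta(x)\|\le M$ (Lin et al., 2022, Theorem 3.1).
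- For $n\ge2$, $\operatorname{Var}\phi(v)\le\eta^2M^2/(n-1)$. This is the Poincaré inequality on the sphere (Bakry et al., 2014, Section 4.8).

Rotational symmetry also gives, for every fixed vector $a$,

$$\mathbb E\langle a,v\rangle^2=\eta^2\|a\|^2/n.\tag{5}$$

**Lemma A.2.** The function $\phi^\eta$ is $(\sqrt nM/\eta)$-smooth. The vector $\frac n{2\eta^2}(\phi(x+v)-\phi(x-v))v$ has mean $\nabla\phi^\eta(x)$ and second moment at most $2nM^2$.

*Proof.* For a unit vector $a$, the gradient formula and (5) give

$$\langle a,\nabla\phi^\eta(x)-\nabla\phi^\eta(x')\rangle\le\frac{nM}{\eta^2}\|x-x'\|\,\mathbb E|\langle a,v\rangle|\le\frac{\sqrt nM}\eta\|x-x'\|.$$

The mean follows from the symmetry $v\mapsto-v$. The function $\psi(v)=\frac12(\phi(x+v)-\phi(x-v))$ is odd and $M$-Lipschitz. For $n\ge2$, the second moment is therefore $\frac{n^2}{\eta^2}\operatorname{Var}\psi(v)\le\frac{n^2M^2}{n-1}\le2nM^2$. For $n=1$, use $|\psi(v)|\le M\eta$. □

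**Lemma A.3.** Under Assumption 2.1, $y(\cdot)$ is Lipschitz. Each $x\mapsto\tilde f_i(x,y(x),\xi_i)$ has a Lipschitz constant of mean square at most $L^2$, and $f$ is $L$-Lipschitz.

*Proof.* The point $y(x)$ is the fixed point of $y\mapsto\Pi_{Y(x)}(y-\nabla_yh(x,y)/L_h)$. This projected gradient map is $(1-\mu/L_h)$-Lipschitz in $y$ and $(L_\Pi+L_{hx}/L_h)$-Lipschitz in $x$. Comparing two fixed points gives

$$\mu\|y(x)-y(x')\|\le(L_hL_\Pi+L_{hx})\|x-x'\|.$$

The composite function has constant $L_x(\xi_i)+\ell L_y(\xi_i)$. Minkowski's and Jensen's inequalities give the remaining claims. □

### A.3 CONSTRAINED LOWER-LEVEL PROBLEM

**Proof for Theorem 3.1.** Suppress $x$, and write $K,s,T$ for $K^l,s^l,R^l$. Let $y^*=y(x)$, $g^*=\nabla h(y^*)$, $b_i=\nabla h_i(y^*)-g^*$, and $d(\cdot)=\operatorname{dist}(\cdot,Y)$. Then $\|g^*\|=G$ and $\|b\|_\star=H$.

The function $\frac12d^2$ is convex with 1-Lipschitz gradient $y-\Pi_Yy$. In round $t$, the function $\phi_i:=h_i+\frac{\rho_t}2d^2$ is thus $\mu$-strongly convex and $\Lambda_t$-smooth, where $\Lambda_t:=L_h+\rho_t$. By (2) and the definition of $U_t$,

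$$\frac{\gamma_t\Lambda_t}{\sqrt s}\le\frac1{32}+\frac1{64}<\frac1{20},\qquad\|z_k-w^t\|_\star\le\frac{\gamma_tU_t}{\sqrt s}.\tag{6}$$

Define

$$e_t:=\mathbb E\|w^t-y^*\|^2,\quad B_t:=\mathbb E[h(w^t)-h(y^*)-\langle g^*,w^t-y^*\rangle],\quad P_t:=\rho_t^2\,\mathbb E\,d(w^t)^2.$$

Convexity and smoothness give $0\le B_t\le L_he_t/2$.

*Step 1: Total movement.* Split $g_{i,k}-b_i$ into five terms:

$$[\nabla\phi_i(z_{i,k})-\nabla\phi_i(w^t)]+[\nabla h_i(w^t)-\nabla h_i(y^*)]+\rho_t(w^t-\Pi_Yw^t)+g^*+[g_{i,k}-\nabla\phi_i(z_{i,k})].$$

Bound the first by (6). For the second, use the standard inequality for smooth convex functions (Beck, 2017, Theorem 5.8),

$$\|\nabla h_i(w)-\nabla h_i(y^*)\|^2\le2L_h\big(h_i(w)-h_i(y^*)-\langle\nabla h_i(y^*),w-y^*\rangle\big).$$

The fifth terms are martingale differences in $k$ with variance at most $\sigma^2$. Therefore

$$W_t\le\frac{U_t}{20}+\sqrt{2L_hB_t}+\sqrt{P_t}+G+\frac\sigma{\sqrt K}.$$

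By Cauchy–Schwarz, $W_t^2\le U_t^2/80+5V_t$, where $V_t:=2L_hB_t+P_t+G^2+\sigma^2/K$. Lemma A.1(ii) gives $\frac{19}{20}\sum_{t\le\tau}U_t^2\le20\sum_{t\le\tau}V_t+2mH^2/s$. Hence

$$\frac{11}{10}\sum_{t\le\tau}U_t^2\le32\sum_{t\le\tau}V_t+\frac{3mH^2}s.\tag{7}$$

*Step 2: One round.* Apply strong convexity between $z$ and $y^*$, and smoothness between $z$ and $w$. Using $\|z-y^*\|^2\ge\frac12\|w-y^*\|^2-\|z-w\|^2$ and $\mu\le\Lambda_t$, we get

$$\langle\nabla\phi_i(z),w-y^*\rangle\ge\phi_i(w)-\phi_i(y^*)+\frac\mu4\|w-y^*\|^2-\Lambda_t\|z-w\|^2.\tag{8}$$

Optimality of $y^*$ gives $\langle g^*,\Pi_Yw-y^*\rangle\ge0$. Thus $\langle g^*,w-y^*\rangle\ge-G\,d(w)\ge-\frac{\rho_t}4d(w)^2-G^2/\rho_t$, and

$$\frac1m\sum_i\mathbb E[\phi_i(w^t)-\phi_i(y^*)]\ge B_t+\frac{P_t}{4\rho_t}-\frac{G^2}{\rho_t}.\tag{9}$$

Expanding the square and using Lemma A.1(i) and unbiasedness gives

$$e_{t+1}\le e_t-2\gamma_t\,\mathbb E\operatorname{avg}\langle\nabla\phi_i(z_{i,k}),w^t-y^*\rangle+\gamma_t^2U_t^2.$$

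Insert (8), (9) and (6), and divide by $\gamma_t^2$. Since $\gamma_t\rho_t=\theta$ and $2\gamma_t\Lambda_t/s\le1/10$,

$$\frac{e_{t+1}}{\gamma_t^2}\le\Big(1-\frac{\mu\gamma_t}2\Big)\frac{e_t}{\gamma_t^2}-\frac{2B_t}{\gamma_t}-\frac{P_t}{2\theta}+\frac{2G^2}\theta+\frac{11}{10}U_t^2.\tag{10}$$

*Step 3: Summation.* Put $\gamma_0:=\gamma_1=c_l$ and $a_t:=e_t/\gamma_{t-1}^2$. The first term on the right of (10) is at most $a_t$. This is immediate for $t=1$, and for $t\ge2$ it follows by squaring $\gamma_{t-1}^{-1}=\gamma_t^{-1}-\mu/4$.

Sum (10) and apply (7). Since $32\le1/(2\theta)$, the terms $P_t$ can be dropped. For $0\le\tau\le T$, we obtain

$$a_{\tau+1}\le A+\sum_{t\le\tau}\Big(64L_h-\frac2{\gamma_t}\Big)B_t,\qquad A:=\frac{e_1}{c_l^2}+\frac{3mH^2}s+T\Big(\frac{3G^2}\theta+\frac{32\sigma^2}K\Big).$$

If $c_l\le1/(32L_h)$, every summand is nonpositive and $a_{T+1}\le A$. Otherwise each summand is at most $32L_h^2\gamma_{t-1}^2a_t$, and induction gives $a_{T+1}\le A\prod_{t\le T}(1+32L_h^2\gamma_{t-1}^2)$. The product is at most $\Gamma$, because

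$$\sum_{t\ge0}\gamma_t^2\le2c_l^2+\int_0^\infty\Big(\frac1{c_l}+\frac{\mu u}4\Big)^{-2}du=2c_l^2+\frac{4c_l}\mu\le\frac{5c_l}\mu.$$

In both cases $e_{T+1}\le\Gamma A\gamma_T^2$. Finally, $\gamma_T\le4/(\mu T)$. □

### A.4 UPPER-LEVEL PROBLEM

**Proof for Theorem 3.3.** **(i)** Let $N_r:=\|\nabla f^\eta(\hat x^{r-1})\|_\star$ and $\lambda:=\gamma n^{3/2}L/\eta$. Since $\nabla f^\eta(x)\in\partial_\eta f(x)$,

$$\mathcal E\le\frac1T\sum_{r=1}^TN_r^2\le L^2.\tag{11}$$

The middle term of (3) equals $20\lambda L^2$, so we may assume $\lambda\le1/20$.

*Step 1: Comparison at the server point.* In round $r$, write $x=\hat x^{r-1}$ and

$$g^\circ_{i,k}:=\frac n{2\eta^2}\Big(\tilde f_i(x+v,y(x+v),\xi_{i,k})-\tilde f_i(x-v,y(x-v),\xi_{i,k})\Big)v.$$

Lemmas A.2 and A.3, applied conditionally on the past and $\xi_{i,k}$, give $\mathbb E_r[\operatorname{avg}g^\circ_{i,k}]=\nabla f^\eta(x)$ and $\|g_k^\circ\|_\star\le\sqrt{2n}\,L$. By Assumption 2.1(i),

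$$\|g_{i,k}-g^\circ_{i,k}\|\le\frac n{2\eta}\sum_\pm\Big(L_x(\xi_{i,k})\|z_{i,k}-x\|+L_y(\xi_{i,k})\|y^\pm-y(x\pm v)\|\Big).$$

The sample $\xi_{i,k}$ is independent of $(x,v,z_{i,k},y^\pm)$, and $\|z_k-x\|_\star\le\gamma U_r$ because $\gamma_g\ge1$. Hence

$$\delta_r:=\max_{k<K}\|g_k-g_k^\circ\|_\star\le\frac n\eta\big(L\gamma U_r+L_y\sqrt{\epsilon_r}\big).\tag{12}$$

*Step 2: Total movement.* Let $u:=\frac1T\sum_rU_r^2$. Squaring (12) and averaging gives

$$\frac1T\sum_r\delta_r^2\le2\lambda^2u+2n\nu.\tag{13}$$

With $b=0$ we have $W_r\le\sqrt{2n}\,L+\delta_r$, so $W_r^2\le4nL^2+2\delta_r^2$. Lemma A.1(ii) now gives $u\le16n(L^2+\nu)+16\lambda^2u$. Since $16\lambda^2\le1/25$,

$$u\le17n(L^2+\nu).\tag{14}$$

*Step 3: Descent.* Each $g_{i,k}-g^\circ_{i,k}$ is parallel to $v$, so

$$|\langle\nabla f^\eta(x),g_{i,k}-g^\circ_{i,k}\rangle|=\|g_{i,k}-g^\circ_{i,k}\|\,|\langle\nabla f^\eta(x),v\rangle|/\eta.$$

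The direction $v$ is independent of $x$. By Cauchy–Schwarz and (5), the expected average of these quantities is at most $\delta_rN_r/\sqrt n\le N_r^2/2+\delta_r^2/(2n)$. Smoothness of $f^\eta$ and Lemma A.1(i) therefore give

$$\mathbb Ef^\eta(\hat x^r)\le\mathbb Ef^\eta(\hat x^{r-1})-\frac\gamma2N_r^2+\frac{\gamma\delta_r^2}{2n}+\frac{\sqrt nL}{2\eta}\gamma^2U_r^2.$$

Sum over $r$, multiply by $2/(\gamma T)$, and apply (13) and (14):

$$\frac1T\sum_rN_r^2\le\frac{2\Delta}{\gamma T}+2\nu+(\lambda+2\lambda^2)\frac un\le\frac{2\Delta}{\gamma T}+2\nu+20\lambda(L^2+\nu).$$

Since $20\lambda\le1$, this proves (3). Substituting the stated $\gamma$ proves (4), because $4\sqrt{10}<13$.

**(ii)** Apply Theorem 3.1 conditionally on the query and starting point of each call. We may take

$$\epsilon_r=\mathcal O\Big(\frac\Gamma{\mu^2}\Big(\frac m{\sqrt s\,r^2}+\frac{1+\sigma^2/\sqrt K}r\Big)\Big).\tag{15}$$

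Since $m/\sqrt s\ge1$, summation gives $\nu=\mathcal O(Q(1+\log T)/T)$. Then (4) yields (ii.a). Making each term at most $\varepsilon/3$ yields (ii.b). The total number of rounds is $\sum_{r=1}^T(1+2(r+1))=T^2+4T$, which yields (ii.c). □

The proof of the main theorem is complete. We end with two extensions.

**Remark A.4 (No uniform bound $D$).** Suppose all calls to Algorithm 2 start at one fixed $\hat y^1$. Then (ii.a)–(ii.c) hold even if $D=\infty$, with $Q$ multiplied by $\kappa:=1+\eta^2+\Delta\eta/L$. In place of $D$, the constants depend on $\|\hat y^1-y(\hat x^0)\|$, $H(\hat x^0)$, $\ell$, $L_h$ and $L_{hx}$.

*Proof.* If $\lambda>1/20$, then (11) gives (3) and (4) without the term $3\nu$. So assume $\lambda\le1/20$.

Both $y(\cdot)$ and $H(\cdot)$ are Lipschitz, the latter with constant $L_{hx}+\ell L_h$. Hence $\|\hat y^1-y(x)\|^2+H(x)^2=\mathcal O(1+\|x-\hat x^0\|^2)$. Thus (15) holds with its first term multiplied by $1+\eta^2+\mathbb E\|\hat x^{r-1}-\hat x^0\|^2$, which is finite by induction on $r$. Lemma A.1(i), Cauchy–Schwarz, (14) and the choice of $\gamma$ give

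$$\mathbb E\|\hat x^{r-1}-\hat x^0\|^2\le r\gamma^2Tu\le\frac{2r\Delta\eta}L\Big(1+\frac\nu{L^2}\Big).$$

Summing the modified (15) gives $\nu\le q(1+\nu/L^2)$, where $q=\mathcal O(\kappa Q(1+\log T)/T)$. If $q\le L^2/2$, then $\nu\le2q$ and (4) applies. Otherwise $\mathcal E\le L^2<2q$ by (11). □

**Remark A.5 (Personalized problems).** In the personalized variant of the source paper, client $i$ has its own $\ell$-Lipschitz response $y_i(\cdot)$. At each step it approximates $y_i(z_{i,k}\pm v)$ with mean-square error at most $\epsilon_r$, independently of $\xi_{i,k}$. Define $g^\circ_{i,k}$ using $y_i$. Adding and subtracting $\tilde f_i(z_{i,k}\pm v,y_i(z_{i,k}\pm v),\xi_{i,k})$ gives (12) again. Hence (3) and (4) hold unchanged, which recovers Theorem 3.5(i) of that paper.
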